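# Three Moments Suffice for Dynamic Pricing with Finite Inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that sells a fixed stock over $T$ periods rarely knows the distribution of demand at each price. It plans with a surrogate, such as a mean curve or a Gaussian model. Guarantees for such plans that improve on $\sqrt T$ have required a regular revenue curve, a fixed finite price set, or a small misspecification error.

We determine the worst-case cost of planning from moments. Demand is assumed only to be bounded, with variance bounded away from zero, and may depend arbitrarily on price. Against the optimal dynamic policy, the minimax loss per season is $\Theta(\sqrt T)$ when the mean is known, $\Theta(\log\log T)$ when the variance is also known, and $O(1)$ when the third moment is known as well. The upper bounds are uniform over demand curves and inventory levels. They extend to a Gaussian Process algorithm that learns the moments from censored sales.

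## 1. Introduction

When stock is limited, the best price depends on the units and the time that remain. Dynamic programming computes this price, but it requires the entire demand distribution at every price. Learning algorithms usually estimate much less: they regress sales on price and then plan as if demand were deterministic or Gaussian.

Anand, Agrawal and Bodas [1] propose one algorithm of each kind, both based on Gaussian Processes (GPs), for curves with no prescribed shape. Their regret bound for the Gaussian planner over $N$ seasons contains a linear term $N\theta$. Here $\theta$ is an $\ell_1$ distance between the true sales distribution and a rounded Gaussian. It need not be small, and in their proof it carries a factor of order $CT^3$, where $C$ is the inventory. They observe no such effect in experiments.

This raises a question that does not depend on any algorithm: how much of the demand distribution does a seller need to know? Our contributions are as follows.

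- Two moments give a loss of $O(\log\log T)$ per season, however far demand is from Gaussian. Three moments give $O(1)$. We assume no concavity, monotonicity or continuity in price, and no condition on $C/T$. (Theorem 1)
- The rate $\log\log T$ cannot be improved with two moments, nor the rate $\sqrt T$ with one. (Theorem 2)
- When GPs learn the moments, these rates replace the misspecification term. (Theorem 3)

Section 2 reviews earlier work. Section 3 treats planning and Section 4 treats learning. The proofs are in the appendix.

## 2. Related work and Preliminaries

### 2.1 Related Work

Gallego and van Ryzin [2] showed that prices computed from mean demand lose $O(\sqrt T)$. Jasin [3] obtained $O(\log T)$ by re-solving, and Wang and Wang [4] obtained $O(1)$ against the optimal policy. The last result assumes strongly concave revenue with a bounded third derivative and noise that varies regularly with price. It also excludes boundary inventory levels. Vera, Banerjee and Gurvich [5] obtain constant loss for a fixed finite price set. Theorem 2 shows that a constant guarantee based on the mean cannot hold uniformly over instances. Learning over repeated seasons was studied for parametric demand by den Boer and Zwart [6].

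Atar and Reiman [7] prove diffusion-scale optimality in pricing. Closest to our method are Braverman, Gurvich and Huang [8] and Abeille, Bouchard and Croissant [9]. They bound the error of a two-moment approximation through the regularity of the diffusion value function, and [9] also constructs correction terms. We use the same Taylor expansion. The difficulty here is that price changes the drift by order one per period, so regularity must be proved uniformly over long horizons and arbitrary action sets. For Peng's central limit theorem, a problem of controlled variance, Song [10] proves an error of order $(1+\log n)/\sqrt n$. This corresponds to $\log T$ in our units.

Three of our tools adapt ideas from parabolic equations: discretization by particles [11], barriers for time derivatives [12], and occupation estimates obtained from convex functions [13]. We prove the versions we need.

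### 2.2 Preliminaries on Gaussian Process Regression

These facts are used only in Section 4. Consider a kernel bounded by one, with maximum information gain $\gamma_M$ over $M$ observations. Suppose a function of bounded RKHS norm is observed at adaptively chosen points with bounded, conditionally centered noise. Let $\mu$ and $\sigma^2$ be the posterior mean and variance, with noise parameter $1+2/M$.

By [14, Theorem 2], with probability at least $1-1/M$, the error of $\mu(p)$ is $O(\sqrt{\gamma_M+\log M})\,\sigma(p)$ for all $p$ and all sample sizes up to $M$. For the squared exponential kernel on an interval, $\gamma_M=O(\log^2M)$ [15].

## 3. Finite inventory setting

### 3.1 Problem Formulation

Prices lie in a set $\mathcal P\subseteq[0,1]$ that contains $1$. Posting $p$ generates a demand $d$ with law $P_p$, independently of the past. With inventory $s$, the firm sells $\min(d,s)$ units. Each season has $T\ge16$ periods and starts with $C$ units.

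**Assumption 1.** Every $P_p$ is supported on $[0,D]$ and has variance at least $\sigma_0^2>0$.

Let $V^*$ be the optimal expected revenue of a season when all laws are known, and put
$$\mathrm{Regret}(\psi,N)=NV^*-\mathbb E_\psi[\text{revenue over $N$ seasons}].$$
A *$k$-moment policy* knows $C,T,D,\sigma_0$ and the first $k$ moments of $P_p$ at every price. It may randomize and learn from its sales. Define
$$\rho_1(T)=\sqrt T,\qquad \rho_2(T)=\log\log T,\qquad \rho_3(T)=1 .$$
Constants $c,K$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $D$ and $\sigma_0$.

### 3.2 *Moment-Fin*: Planning from Moments

An *action* $a$ is a price $p_a$ paired with a law satisfying Assumption 1. A *menu* is any nonempty set of actions. Write
$$h_a=\mathbb Ed,\qquad r_a=p_ah_a,\qquad \nu_a=\tfrac12\mathrm{Var}(d),\qquad \kappa_a=\frac{\mathbb E(d-h_a)^3}{3\,\mathrm{Var}(d)} .$$

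*Key idea:* Let $t$ be the time remaining. Gaussian planning leads to the equation
$$\partial_tU=\max_a\,[r_a-h_a\partial_sU+\nu_a\partial_s^2U].$$
We discretize the marginal value $\partial_sU$ rather than the inventory, and we adjust $\nu_a$ slightly to account for non-Gaussian demand.

Fix an integer $n\ge T^2$. For $0\le i\le n$ put $m_i=i/n$ and $\ell_{a,i}=r_a-h_a(1-m_i)$. Define
$$U(t,s)=\min_i\,[W_i(t)+(1-m_i)s].\tag{1}$$
The breakpoints of $U$ are $x_i=n(W_i-W_{i-1})$ for $1\le i\le n$. Set $x_0=-\infty$ and $x_{n+1}=\infty$. *Cell* $i$ is $[x_i,x_{i+1})$. It has width $\omega_i$ and *density* $z_i=1/(n\omega_i)$, with $z_0=z_n=0$.

Choose a finite submenu $\mathcal A$ that is $n^{-2}$-dense in $(r,h,\nu)$ for $k=2$, or in $(r,h,\nu,\kappa)$ for $k=3$. Let $\operatorname{smax}u_a=\epsilon\log\sum_{a\in\mathcal A}e^{u_a/\epsilon}$, with $\epsilon$ so small that this exceeds the maximum by at most $n^{-2}$. Solve
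$$W_i'=g_i:=\operatorname{smax}_a\,[\ell_{a,i}-\nu_{a,i}(t)z_i],\qquad \nu_{a,i}=\nu_a+e_{a,i}(t).\tag{2}$$
The initial conditions are $W_0=W_n=0$ and $z_i=1+m_i(1-m_i)$ for $0<i<n$.

For $k=2$, put $\Lambda=\sqrt{\log\log T}$. With a large constant $K_*$, use
$$e_{a,i}(t)=\varepsilon(t):=K_*\Lambda\,(t+\log T)^{-1/2}.\tag{3}$$
For $k=3$, put $L=t^{4/5}$ and use
$$e_{a,i}=-\kappa_a\beta_{a,i},\qquad \beta_{a,i}(t)=\chi(t/t_0)\int\varphi(u)\,\mathrm{clip}_{t-uL}\big(h_a-x_i'(t-uL)\big)\,du.\tag{4}$$
Here $\varphi$ is a smooth probability density supported in $[1,2]$, and $\mathrm{clip}_t$ truncates at $\pm t^{-9/20}$. The smooth function $\chi$ rises from $0$ on $[0,1]$ to $1$ on $[2,\infty)$, and $t_0$ is a large constant. The correction (4) depends only on the past of the solution. No correction is needed in the two end cells.

> **Algorithm 1: *Moment-Fin***
>
> 1. If $k=1$, draw prices independently from a mixture of actions that maximizes $\bar r-(\bar h-C/T)_+$ to within $1/T$. Bars denote averages under the mixture.
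> 2. If $k\in\{2,3\}$, solve (2). With $t+1$ periods left, find the cell $i$ that contains the inventory at time $t$. Post the price of a *greedy* action, meaning a maximizer over $\mathcal A$ of $\ell_{a,i}-\nu_{a,i}(t)z_i(t)$.

### 3.3 Regret Analysis of *Moment-Fin*

**Theorem 1 (Regret of *Moment-Fin*).** *Under Assumption 1, for $k\in\{1,2,3\}$ and every $C$, Algorithm 1 satisfies*
$$\mathrm{Regret}(\psi,1)\le K\rho_k(T).$$
*Moreover, two instances with the same first $k$ moments at every price have optimal values within $K\rho_k(T)$.*

**Theorem 2 (Lower bounds).** *Let $k\in\{1,2\}$, $\mathcal P=[1/2,1]$, and let $T$ be large. Consider demands in $\{0,\dots,4\}$ with variance at least $1$. There are an inventory $C$ and a family of instances, sharing their first $k$ moments at every price and having a nonincreasing mean curve, such that:*

1. *two of the instances have optimal values differing by at least $c\rho_k(T)$;*
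2. *for every $N$, every $k$-moment policy has $\mathrm{Regret}(\psi,N)\ge cN\rho_k(T)$ on some instance in the family.*

See Appendices A.2 and A.3 for the proofs.

**Remark (Origin of the double logarithm).** Heuristically, skewness moves the $1/J$ quantile of cumulative demand by about $\log J$ units, as in the Cornish–Fisher expansion. A suitable curve makes the seller accept a risk of $1/J$ at each of $J$ time scales. A season has only $O(\log T)$ such scales.

**Remark (Scope of the lower bounds).** The hard curve for $k=2$ depends on $T$. Part 2 uses laws whose higher moments vary discontinuously with price, so that they cannot be learned. Part 1 concerns the optimal values alone.

## 4. Dynamic pricing and Learning from Moments

Suppose now that the moments are unknown.

**Assumption 2.** For each $j\le k$, the function $p\mapsto\mathbb E_{P_p}d^j$, minus a known constant prior mean, has RKHS norm at most $B$.

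> **Algorithm 2: *GP-Moment-Fin***
>
> 1. Before each season, fit one GP to each of $d,\dots,d^k$. Use only periods that began with at least $D$ units, in which sales equal demand.
> 2. Form the menu of all actions whose first $k$ moments lie in the confidence bands of Section 2.2, with $M=NT$.
> 3. Run Algorithm 1 on this menu. If the menu is empty, post price $1$.

**Theorem 3 (Regret of *GP-Moment-Fin*).** *Under Assumptions 1 and 2, for $k\in\{1,2,3\}$ and with constants that also depend on $B$,*
$$\mathrm{Regret}(\psi,N)\lesssim N\rho_k(T)+\big(T+\sqrt{NT}\big)\big(\gamma_{NT}+\log NT\big).$$

See Appendix A.4. For the squared exponential kernel and $k=3$, the bound is $O(N+T\log^4NT)$, for every inventory level.

**Remark (Smoothness of the mean is not enough).** For $k=1$, the instances in Theorem 2 have constant mean. A regret of order $N\sqrt T$ is therefore unavoidable if only the mean is assumed smooth.

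## 5. Conclusion and Future Work

For one product, three moments determine both the optimal revenue and a near-optimal policy up to an additive constant. Two moments lose only $\log\log T$, and this rate is sharp.

Our proofs need the variance lower bound and a one-dimensional inventory. Curves that reach a choke price, and networks of products, remain open. We have not tried to minimize the cost of solving (2).

## Appendix A. Finite Inventory

### A.1 Notations

We may assume that $T$ is large. "Large $t$" means that $t$ exceeds a constant and is at most $T$. Sequences indexed by $i$ are also viewed as functions of $m_i$, and $\Delta u_i=u_{i+1}-2u_i+u_{i-1}$. We call the $x_i$ *particles*. The *mass* of a set of indices is its size divided by $n$. Put
$$b_i=x_i'=n(g_i-g_{i-1}),\qquad M_i=tb_i-x_i,$$
$$\Phi_i=\operatorname{smax}_a\ell_{a,i},\qquad H_i=n(\Phi_i-\Phi_{i-1}),\qquad f_i=\Phi_i-g_i,$$
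$$F_{a,i}=\ell_{a,i}-g_i,\qquad \Gamma_{a,i}=\nu_{a,i}z_i-F_{a,i}.$$
The sequence $\Phi$ is convex, with slopes $H_i\in[0,D]$. For every action in the menu,
$$F_{a,i}-F_{a,i-1}=(h_a-b_i)/n,\qquad \Gamma_{a,i}\ge-Kn^{-2}.\tag{5}$$
Greedy actions satisfy $\Gamma_{a,i}\le n^{-2}$.

We write $m(t,s)$, $z(t,s)$, $F_a(t,s)$ and $\Gamma_a(t,s)$ for the values in the cell containing $s$. Increments of $m(t,\cdot)$ equal integrals of $z(t,\cdot)$ up to $1/n$.

We consider the corrections $\varsigma\varepsilon$ with $|\varsigma|\le1$, and (4). For any prescribed $c_0>0$, taking $T$ and $t_0$ large ensures
$$|e|\le\sigma_0^2/4,\qquad |e'|\le c_0^2(t+1)^{-1},\qquad |e''|\le c_0^2(t+1)^{-2}.\tag{6}$$
For (4), substitute $t'=t-uL$ and differentiate the smooth kernel. This gives $|\partial_t^je|\lesssim t^{-9/20-4j/5}$ for $j\le2$. Thus $\nu_{a,i}$ lies between positive constants $\nu_-$ and $\nu_+$, and $\nu_-z\le f\le\nu_+z$. We fix $c_0$ in Lemma 1.

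In the *relaxed problem*, sales continue after stock-out. The payoff is $\sum pd+\min(S_0,0)$, where $S_t$ is the inventory with $t$ periods left. This payoff never exceeds the true revenue. It is within $D$ of the true revenue if price $1$ is posted after stock-out. It therefore suffices to study the relaxed problem.

For action $a$ at inventory $s=S_{t+1}$, define the residual
$$R_t=r_a+\mathbb E\,U(t,s-d)-U(t+1,s).$$
Since $|U(0,s)-\min(s,0)|\le1$, every policy satisfies
$$\mathbb E[\text{payoff}]=U(T,C)+\mathbb E\sum_{t<T}R_t+O(1).\tag{7}$$
As $U$ is Lipschitz, bounded values of $t$ contribute $O(1)$.

### A.2 Proof of Theorem 1

The argument applies to any menu. It uses Lemmas 1–7, which follow it.

**One moment.** By Jensen's inequality, no policy earns more than $T\sup[\bar r-(\bar h-C/T)_+]$. Under independent sampling, total demand has standard deviation at most $D\sqrt T$. So the algorithm earns this amount up to $O(\sqrt T)$.

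**Two moments.** Let $U^\pm$ correspond to $e=\pm\varepsilon$. Lemma 3 bounds the one-step error by $K\zeta\delta$, where $\zeta$ is the current density and $\delta$ is defined in (9). We always have $\zeta\delta\lesssim1/t$. Separating the cases $\zeta\sqrt t\ge(\log T)^{-2}$ and $\zeta\sqrt t<(\log T)^{-2}$ also gives
$$\zeta\delta\lesssim\frac{\zeta\Lambda}{\sqrt t}+\frac1{t\log T}.$$
For $t\ge\log T$ and large $K_*$, the term $\varepsilon\zeta$ absorbs the first summand. The periods $t<\log T$ contribute $O(\log\log T)$.

By (7), every policy earns at most $U^-(T,C)+O(\Lambda^2)$, and Algorithm 1 earns at least $U^+(T,C)-O(\Lambda^2)$. Lemma 5 and (1) give $U^-(T,C)-U^+(T,C)\lesssim\Lambda^2$.

**Three moments.** Put $\alpha=1/200$, and consider the periods $\tau\le t<2\tau$ for large $\tau$. Let $X$ be the expected sum of $\zeta$ over those periods in which the action is far, in the sense of Lemma 3.

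By Lemma 3, the process $m(t,S_t)$ has expected total absolute drift $O(1+X)$ over these periods. At a bad cell of Lemma 6, its increment has conditional mean absolute deviation at least $2w$, where $w=c\tau^{-1/2-\alpha}$. This uses $\mathbb E|d-h_a|\ge\sigma_0^2/D$.

At such a cell, $m(t+1,s)=m(t,s)+O(\tau^{-1/2})$. So $m(t+1,s)$ lies in a deterministic set covered by $O(\tau^{-1/40}/w)$ intervals of length $w$. Lemma 7 bounds the expected number of visits to bad cells by
$$K\big(\tau^{1-1/40}/w^2\big)^{1/2}(1+X)\lesssim\tau^{1-\alpha}(1+X).$$
Each visit contributes at most $K/\tau$. Hence
$$\mathbb E\sum_{\tau\le t<2\tau}R_t\le K\tau^{-\alpha/2}+K\tau^{-\alpha}X-cX\le K\tau^{-\alpha/2}.$$
For the greedy policy $X=0$, and the same argument bounds $\mathbb E\sum|R_t|$. Summing over dyadic $\tau$ shows that
$$\text{the optimal and the greedy payoffs both equal }U(T,C)+O(1).\tag{8}$$

In all three cases, $V^*$ is within $O(\rho_k)$ of a number determined by the first $k$ moments. This proves the second assertion. ∎

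**Lemma 1 (Global estimates).** *The system (2) has a solution for all $t\ge0$.*

*(a) The $g_i$ are nondecreasing in $t$, the $z_i$ are nonincreasing in $t$, and $b_1\le\dots\le b_n$.*

*(b) For $t\ge1$ we have $z_i\lesssim t^{-1/2}$. Each of $|M_i|/\sqrt t$, $\sqrt t\,|x_i/t-H_i|$ and $\sqrt t\,|b_i-H_i|$ exceeds a level $y$ on a set of mass at most $Ke^{-y^2/K}$.*

*(c) For $t\ge1$, $|e_{a,i+1}-e_{a,i}|\lesssim\omega_it^{-4/5}$ for interior cells.*

*Proof.* (a) Let $\bar\nu,\bar\nu',\bar\nu''$ be the averages of $\nu_{a,i}$ and of its time derivatives under the soft-max weights. Put $u=\omega'/\omega=n^2z\Delta g$ and $A=\bar\nu n^2z^2$. Then $z'=-zu$ and $z''=2zu^2-n^2z^2\Delta g'$. Differentiating (2) and using convexity of smax,
$$g'=z(\bar\nu u-\bar\nu')=A\Delta g-z\bar\nu',\qquad g''\ge A\Delta g'-z(2\bar\nu u^2-2\bar\nu'u+\bar\nu'').$$
Let $\eta=g'-c_0f/(t+1)$, which vanishes at $i=0,n$. Since $f'=-g'$ and $\Delta f\ge-\Delta g$,
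$$\eta'\ge A\Delta\eta+\frac{c_0f}{(t+1)^2}-z\Big(2\bar\nu u^2-2\bar\nu'u+\bar\nu''+\frac{c_0\bar\nu'}{t+1}\Big).$$

At $t=0$ the coefficients $\nu_{a,i}$ do not depend on $i$, and $n^2\Delta z\le-2$. So $u\ge2\nu_-$, and $\eta>0$ in the interior if $c_0$ is small.

At a first interior zero of $\eta$ we would have $\Delta\eta\ge0$ and $u=O(c_0/(t+1))$. This gives $\eta'\ge z(c_0\nu_--Kc_0^2)/(t+1)^2>0$ for small $c_0$, a contradiction. Fix such a $c_0$ with $c_0<\nu_-$ and $c_0^2\le\nu_-/4$.

Thus $\eta\ge0$, which implies $g'\ge0$ and $u\ge0$. The cells expand, so the solution is global. Also $f'\le-c_0f/(t+1)$, so $f\to0$ and $x_i/t\to H_i$.

(b) Let $E(y)=e^{\vartheta y}$. We have $M_i'=tn(g_i'-g_{i-1}')$ and $M_{i+1}-M_i=\omega_i(tu_i-1)$. Summation by parts gives
$$\frac{d}{dt}\sum_iE(M_i)=\sum_{0<i<n}(\bar\nu\,tu_i-t\bar\nu')(1-tu_i)\,\bar E_i'',$$
where $\bar E_i''$ is the average of $E''$ between $M_i$ and $M_{i+1}$. The quadratic in $tu_i$ is bounded above, and $\bar E_i''\le\vartheta^2(E(M_i)+E(M_{i+1}))/2$. Since $|M_i(0)|\le1$,
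$$\frac1n\sum_ie^{\vartheta M_i}\le e^{|\vartheta|+K\vartheta^2t}.$$
This proves the tail bound for $M$.

The other two tail bounds follow from $(x_i/t)'=M_i/t^2$ and the triangle inequality for the sub-Gaussian norm. Finally, $f_i=n^{-1}\sum_{j\le i}(H_j-b_j)\lesssim t^{-1/2}$.

(c) Only (4) needs checking. Truncation is 1-Lipschitz, so the difference is at most $KL^{-1}\int_0^t(b_{i+1}-b_i)\le K\omega_i(t)/L$. ∎

Choose $K_0$ such that $\log(K_0/(z_i\sqrt t))\ge1$ always, and define
$$\delta(\zeta,t)=\Big(t^{-1}\log\frac{K_0}{\zeta\sqrt t}\Big)^{1/2}.\tag{9}$$

**Lemma 2 (Local estimates).** *Let $t$ be large.*

*(a) Every action satisfies $F_a(t,s)\lesssim t^{-1/2}e^{-(s-h_at)^2/(Kt)}+t^{-2}$.*

*Suppose further that $\zeta=z_i(t)\ge t^{-4/3}$, and put $\delta=\delta(\zeta,t)$.*

*(b) The numbers $b_i$, $b_{i+1}$ and the mean $h_a$ of a greedy action all equal $x_i/t+O(\delta)$.*

*(c) $|z_j-\zeta|\lesssim\delta|m_j-m_i|$ whenever $\delta|m_j-m_i|\le c\zeta$.*

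*(d) $z_i(t)-z_i(t')\lesssim\zeta\delta\sqrt{t'-t}$ for $t+1\le t'\le\min(2t,T)$.*

*Proof.* (a) By symmetry, suppose $y=\min(s-h_at,t)\ge0$. Particles in $[s-y/2,s]$ satisfy
$$t(b_j-h_a)\ge y/2+M_j\ge y/4-(|M_j|-y/4)_+ .$$
Sum (5), and use Lemma 1(b) and $\nu_+z\ge F_a-Kn^{-2}$. For $s'\in[s-y/2,s]$ we get
$$F_a(s')\ge G+\frac{y}{4\nu_+t}\int_{s'}^sF_a,\qquad G=F_a(s)-Kt^{-1/2}e^{-y^2/(Kt)}-K/n .$$
If $G>0$, Gronwall's inequality gives $Ge^{y^2/(8\nu_+t)}\le F_a(s-y/2)\lesssim t^{-1/2}$. This proves (a).

(b) We prove this for all $\zeta\ge t^{-3/2}$. Then $\omega_i\le1$. A greedy action has $F_{a,i}\gtrsim\zeta$, so (a) gives the claim for $h_a$.

Suppose $y=M_{i+1}\ge\max(\sqrt t,|x_{i+1}-h_at|)$, and let $I=[x_{i+1},x_{i+1}+y/2]$. Since $b$ is monotone, particles in $I$ satisfy $M_j\ge y/2$ and $t(b_j-h_a)\le4M_j$. Put $P=t^{-1/2}e^{-y^2/(Kt)}$. Lemma 1(b) shows that $F_a\ge F_{a,i}-KP$ throughout $I$, and that the average of $z$ over $I$ is $O(P+1/n)$.

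Hence $\zeta\lesssim P+1/n$, so $y\lesssim t\delta$. Symmetrically, $-M_i\lesssim t\delta$. Now use $b_i\le b_{i+1}$.

(c) Let $j,j'$ be adjacent, with $z_j\ge z_{j'}$ and $z_j\ge t^{-3/2}$. For an action greedy at $j$, (5) and (b) give
$$\nu_{a,j'}z_{j'}\ge\nu_{a,j}z_j-K\delta(z_j,t)/n.$$
Lemma 1(c) gives $|\nu_{a,j'}-\nu_{a,j}|z_{j'}\lesssim t^{-4/5}/n$. So $z_j-z_{j'}\lesssim\delta(z_j,t)/n$. Sum these steps while the density stays in $[\zeta/2,2\zeta]$. This works for all $\zeta\ge2t^{-3/2}$.

(d) Put $l=\sqrt{t'-t}$, and let $K'$ be a large constant. We may assume $K'l\delta<1/2$. Suppose $z_i$ falls to $\zeta(1-K'l\delta)$ by time $t'$.

Until that happens, (c) shows that the $\lceil n\zeta l\rceil$ cells starting at $i$ have densities $z_i(1+O(l\delta))$. Their total length is of order $l$, and it grows by at least $c(K'-K)l^2\delta$. Its rate of growth is a difference of two velocities, which is $O(\delta+l/t)=O(\delta)$ by (b). So the growth is $O(l^2\delta)$, a contradiction for large $K'$. ∎

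**Lemma 3 (One step).** *Let $t<T$ be large, let $i$ be the cell of $s$ at time $t$, and put $\zeta=z_i(t)$. Let $Z=m(t,s-d)-m(t+1,s)$.*

*(a) If $\zeta<t^{-5/4}$, then $R_t=-\Gamma_{a,i}+O(t^{-5/4})$ and $Z=O(t^{-5/4})$.*

*(b) Otherwise put $\delta=\delta(\zeta,t)$. Then $s/t=O(1)$ and $Z=\zeta(s/t-d)+O(\zeta\delta)$. For a large constant $K_1$, call an action* far *if $|h_a-s/t|>K_1\delta$, and* near *otherwise. Greedy actions are near. Far actions have $R_t\le-c\zeta$, and near actions have*
$$R_t=-\Gamma_{a,i}+e_{a,i}\zeta+O(\zeta\delta).$$
*Under (4), near actions also have $e_{a,i}=O(\delta)$.*

*Proof.* Let $\Xi$ have density $[\mathbb E(d-h_a-x)_+-(-x)_+]/\nu_a$. This density has bounded variation, $|\Xi|\le D$, and $\mathbb E\Xi=\kappa_a$. Put $s_0=s-h_a$. Integrate $U$ along the segment from $(t,s_0)$ to $(t+1,s)$, and apply Taylor's formula to $\mathbb EU(t,s-d)$. The result is
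$$R_t=\int_0^1F_a(t+u,s_0+uh_a)\,du-\nu_a\,\mathbb E\,z(t,s_0-\Xi)+O(1/n).\tag{10}$$
All the points involved lie in the box $[t,t+1]\times[s-3D,s+3D]$.

(b) By Lemma 2, the cells within mass $O(\zeta)$ of $i$ have density $\zeta(1+O(\delta))$ and velocity $s/t+O(\delta)=O(1)$ during $[t,t+1]$. They cover the box. So on the box,
$$z=\zeta+O(\zeta\delta),\qquad m(t+u,s')=m_i+\zeta\,(s'-s-us/t)+O(\zeta\delta).\tag{11}$$
This gives the formula for $Z$.

For a far action, Lemma 2(a) gives $F_a\le\nu_-\zeta/2$ on the box, so $R_t\le-c\zeta$. For a near action, (5) and Lemma 2(d) give $F_a=F_{a,i}(t)+O(\zeta\delta)$ on the box. Substitute this into (10).

During $[t-2L,t]$ we have $z_i\ge\zeta$, and hence $M_i=O(t\delta)$. As $(x_i/t)'=M_i/t^2$, it follows that $b_i=s/t+O(\delta)$ throughout that interval. So $\beta_{a,i}=O(\delta)$ for near actions.

(a) Suppose a cell of density at least $2t^{-5/4}$ meets the box. It has had at least that density, and hence bounded speed, since time $t$. At time $t$ it was therefore within $O(1)$ of $s$, which contradicts Lemma 2(c).

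So on the box, $m$ varies with the inventory by $O(t^{-5/4})$, and $\partial_tU=\Phi(m)+O(t^{-5/4})$. Hence $U(t+u,s')-U(t,s')$ is independent of $s'$ up to $O(t^{-5/4})$. Since $\partial_sU=1-m$, the function $m$ is constant on the whole box up to $O(t^{-5/4})$. The same then holds for $F_a$, and (10) finishes the proof. ∎

**Lemma 4.** *Let $t\ge1$ and $\lambda=K_2\Lambda/\sqrt t$, with $K_2$ large. Set $H_0=-\infty$ and $H_{n+1}=\infty$. If $i\le i'$ and $H_{i'+1}-H_i\ge3\lambda$, then at every grid point $m$,*
$$f(t,m)\le\lambda|m-m_i|+K\lambda\,(m_{i'}-m_i+1/\log T).$$

*Proof.* Put $\iota=1/\log T$. Lemma 1(b) gives
$$|f(t,m)-f(t,m')|\le\lambda(|m-m'|+\iota).$$
If $m_i\le\iota$ or $m_{i'}\ge1-\iota$, the claim follows from $f_0=f_n=0$.

Otherwise, note that $|x_j/t-H_j|\le\lambda$ outside a set of mass $\iota/2$. Pick such particles $j\le i$ and $j'>i'$, within mass $\iota$ of $i$ and $i'$ respectively. They are at least $\lambda t\ge\sqrt t$ apart. So some cell between them has density at most $(m_{i'}-m_i+2\iota)/\sqrt t$. Apply the displayed inequality with that cell. ∎

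**Lemma 5 (Sensitivity to the variance).** *Let $W^\varsigma$ solve (2) with $e=\varsigma\varepsilon$. Then $W_i^{-1}(T)-W_i^{1}(T)\lesssim\Lambda^2$ for all $i$.*

*Proof.* Fix $\varsigma$ and a grid point $m_*$. Let $Y_t$ start at $Y_T=m_*$ and run as $t$ decreases, jumping to each neighboring grid point at rate $A=\bar\nu n^2z^2$. This chain is a martingale. Differentiating (2) gives
$$(\partial_\varsigma W)'=A\Delta\partial_\varsigma W-\varepsilon z,\qquad g'=A\Delta g-\varsigma\varepsilon'z .$$
Therefore $-\partial_\varsigma W(T,m_*)=\mathbb E\int_0^T\varepsilon(t)z(t,Y_t)\,dt$, with $z$ viewed as a function on the grid. Also, $g(t,Y_t)$ is a martingale up to a drift whose total over $[t,T]$ is $O(\Lambda/t)$. It suffices to prove
$$\int_1^T\mathbb Ef(t,Y_t)\,t^{-1/2}dt\lesssim\Lambda.\tag{12}$$

Subtract from both $\Phi$ and $g$ a line supporting $\Phi$ at $m_*$. Then $\Phi\ge0=\Phi(m_*)$, and
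$$\mathbb Ef(t,Y_t)=\mathbb E\Phi(Y_t)+O(T^{-1/2}+\Lambda/t).$$
The error terms contribute $O(\Lambda)$ to (12). We bound the part of $\mathbb E\Phi(Y_t)$ where $Y_t\ge m_*$. The other part is symmetric.

Let $q(\lambda)\ge m_*$ be the last grid point up to which the slopes of $\Phi$ are at most $\lambda$. Fix $t$, take $\lambda$ from Lemma 4, and put $q=q(\lambda)$ and $q'=q(5\lambda)$. Define
$$\Phi_1(m)=\Phi(m)-\Phi(q)-\lambda(m-q)\ \ge\ 4\lambda(m-q')_+ .$$
Let $\mathbb E_1$ denote expectation restricted to the event that $Y$ visits $q$ during $[t,T]$. Optional stopping at the first visit gives $\mathbb E_1(Y_t-q)=0$. Applying it also to $g$, and using $g\le\Phi$ and Lemma 4,
$$\mathbb E_1\Phi_1(Y_t)\le\mathbb E_1f(t,Y_t)+\frac{K\Lambda}t\le2\lambda\,\mathbb E_1(Y_t-q)_++K\lambda\Big(q'-q+\frac1{\log T}\Big)+\frac{K\Lambda}t .$$
Since $2\lambda(m-q)_+\le2\lambda(q'-q)+\Phi_1(m)/2$, the first term on the right can be absorbed. The chain cannot exceed $q$ without visiting it, so
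$$\mathbb E[\Phi(Y_t);Y_t\ge m_*]\lesssim\Phi(q(\lambda))+\lambda\big(q(5\lambda)-q(\lambda)\big)+\frac\lambda{\log T}+\frac\Lambda t .$$
The last two terms contribute $O(\Lambda)$ to (12). For the first two, use $t^{-1/2}|dt|=2K_2\Lambda\lambda^{-2}|d\lambda|$ and
$$\int_0^\infty\Phi(q(\lambda))\frac{d\lambda}{\lambda^2}\le1,\qquad\int_0^\infty\big(q(5\lambda)-q(\lambda)\big)\frac{d\lambda}\lambda\le\log5 .$$
Both inequalities hold because each grid segment of positive slope contributes $1/n$ to the first integral and $(\log5)/n$ to the second. ∎

**Lemma 6 (Cancellation of the third moment).** *Use the correction (4). Let $t<T$ be large, $\alpha=1/200$ and $\eta=t^{-1/2-\alpha}$. There is a set of* bad *cells, each of density at least $\eta$, whose labels $m_i$ lie in $O(t^{1/2-1/40})$ intervals of length $t^{-1/2}$. At all other cells covered by Lemma 3(b), near actions satisfy $R_t\le Kt^{-1-\alpha/2}$, and greedy actions satisfy $|R_t|\le Kt^{-1-\alpha/2}$.*

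*Proof.* For densities below $\eta$, the bounds follow from Lemma 3. Put $\delta_*=\sqrt{(\log t)/t}$. Call the multiples of $k_0=\lceil nt^{-1/2}\rceil$ *nodes*, and let $\mathcal N$ be the set of nodes with $z_i(t)\ge\eta/2$.

*Step 1: velocities vary little on average.* For $i\in\mathcal N$, let $\mathrm{osc}_i(t')$ be the oscillation of $b(t')$ over the particles within mass $t^{-1/20}$ of $i$. Define
$$O_i=\mathrm{osc}_i(t)+\mathrm{osc}_i(t+1)+\int_t^{t+1}\mathrm{osc}_i(t')\,dt'+\int\varphi(u)\,\mathrm{osc}_i(t-uL)\,du+t^{-11/20},$$
and put $o_i=t^{-1/2}O_i$.

By Lemma 2(c), these windows are covered by $O(t^{2\alpha})$ intervals of mass $t^{-2\alpha}$ on which $z\gtrsim\eta$. Each such interval has spatial length $O(\sqrt t)$. For $t'\in[t-2L,t+1]$, its particles satisfy $b_j(t')=x_j(t)/t+O(\delta_*)$, as in Lemma 3. So $b(t')$ increases by $O(\delta_*)$ across it. Each increment of $b$ is counted by $O(t^{1/2-1/20})$ nodes. Therefore
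$$t^{-1/2}\sum_{i\in\mathcal N}o_i\lesssim t^{-21/20+3\alpha}.\tag{13}$$

*Step 2: estimates near a node.* Let $J_i=[i-k_1,i+k_1]$, where $k_1=K_3k_0$ for a large integer $K_3$.

Lemma 2(d) gives $|g_j(t)-g_j(t-uL)|\lesssim\sqrt L/t=t^{-3/5}$ on the larger window of Step 1. The average of $b$ over that window is a difference quotient of $g$, so it changes by $O(t^{-11/20})$ between these times. Hence
$$\int\varphi(u)\,|b_j(t-uL)-b_i(t)|\,du\lesssim O_i\qquad(j\in J_i).\tag{14}$$

The total width of the cells in $J_i$ grows by at most $O_i$ during $[t,t+1]$. Also $z_j(t)-z_j(t+1)\lesssim(n/t)(\omega_j(t+1)-\omega_j(t))$. So $g(t+1)-g(t)$ has average $O(o_i)$ on $J_i$. It is nonnegative and within $O(o_i)$ of an affine sequence there. Therefore
$$0\le g_j(t+1)-g_j(t)\lesssim o_i\qquad(j\in J_i).\tag{15}$$

By (5) and Lemma 1(c), $z_j=\max_{a\in\mathcal A}F_{a,j}/\nu_{a,i}+O(t^{-13/10})$ on $J_i$. Each $F_a$ is affine there up to $O(o_i)$, so $z$ is convex up to $O(o_i)$. Put $\Sigma_i=z_{i+k_1}+z_{i-k_1}-2z_i$. It follows that $\Sigma_i\ge-Ko_i$, and that $z$ is affine on $J_i$ up to $O(o_i+|\Sigma_i|)$.

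*Step 3: few nodes are bad.* Extend $z$ by zero, and put $y_i=(z_i-\eta/2)_+$. Summing over all nodes,
$$\sum_iy_i\Sigma_i=-\sum_i(y_{i+k_1}-y_i)(z_{i+k_1}-z_i)\le0 .$$
Thus $\sum y_i|\Sigma_i|\lesssim\sum y_io_i$. Call a node bad if $z_i\ge3\eta/4$ and $o_i+|\Sigma_i|>t^{-1-\alpha}$. By (13), there are $O(t^{1/2-1/20+5\alpha})=O(t^{1/2-1/40})$ bad nodes.

For a cell of density at least $\eta$, the nearest node has density at least $3\eta/4$. Call the cell bad if that node is bad.

*Step 4: the residual at the other cells.* Let $i$ be the nearest node to the current cell, and suppose that $\zeta\ge\eta$ and $i$ is not bad. For large $K_3$, all cells meeting the box of Lemma 3 lie in the middle half of $J_i$. Write $\approx$ for equality up to $O(t^{-1-\alpha})$.

Take a near action, and put $v=h_a-b_i(t)=O(\delta_*)$. By (11), $m$ changes by $O(\zeta\delta_*)$ along the segment in (10). Then (5) and (15) give
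$$\int_0^1F_a(t+u,s_0+uh_a)\,du\approx F_a(t,s_0),\qquad F_a(t,s_0-x)\approx F_a(t,s_0)-v\zeta x .$$
Since $|v|$ is below the truncation level, (14) gives $\beta_{a,j}z_j\approx v\zeta$ for the cells in the box. By definition, $\nu_az=F_a+\Gamma_a+\kappa_a\beta_az$. Therefore
$$\nu_a\mathbb Ez(t,s_0-\Xi)\approx F_a(t,s_0)-v\zeta\,\mathbb E\Xi+\kappa_av\zeta+\mathbb E\Gamma_a(t,s_0-\Xi).$$
The two middle terms cancel. So $R_t\approx-\mathbb E\Gamma_a(t,s_0-\Xi)$, and (5) gives the upper bound.

For a greedy action, $\Gamma_a$ is affine and nonnegative on $J_i$, and vanishes at a cell in its middle half, all up to $O(t^{-1-\alpha})$. Hence $\Gamma_a\approx0$ on $J_i$, and $R_t\approx0$. ∎

**Lemma 7 (Occupation estimate).** *Let $Y_0,\dots,Y_J\in[0,1]$ be adapted to $(\mathcal F_j)$, and let $\mathcal D=\mathbb E\sum_j|\mathbb E[Y_{j+1}-Y_j\mid\mathcal F_j]|$. Let $B_j$ be a deterministic union of $N_j$ intervals of length $w$. Suppose that on an event $G_j\in\mathcal F_j$, we have $Y_j\in B_j$ and $Y_{j+1}$ has conditional mean absolute deviation at least $2w$. Then*
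$$\mathbb E\sum_j\mathbf 1_{G_j}\le\Big(\frac2w\sum_jN_j\Big)^{1/2}(3+\mathcal D).$$

*Proof.* Put $\varrho=(w/(2\sum N_j))^{1/2}$. We construct convex 1-Lipschitz functions
$$\Psi_j(y)=\sup_{|v|\le1}\,[vy-\phi_j(v)]$$
backwards from $\phi_J=0$. Write $\bar\Psi(y)=(\Psi(y-w)+\Psi(y+w))/2$.

Suppose $vy-\phi_{j+1}(v)>\bar\Psi_{j+1}(y)-\varrho$ for some $y\in B_j$. This affine minorant of $\Psi_{j+1}$ is then within $2\varrho$ of it on $[y-w,y+w]$. So two such slopes arising from the same interval of $B_j$ differ by at most $4\varrho/w$. All such slopes therefore lie in a set $P_j$ of measure at most $4\varrho N_j/w$.

Set $\phi_j=\phi_{j+1}+\varrho\mathbf 1_{P_j}$. Then $\Psi_j\le\Psi_{j+1}$ everywhere, and $\Psi_j\le\bar\Psi_{j+1}-\varrho$ on $B_j$.

A centered variable $Z$ with $\mathbb E|Z|\ge2w$ satisfies $\mathbb E(\pm Z-x)_+\ge(w-x)_+$ for $x\ge0$. It therefore dominates the symmetric $\pm w$ variable in convex order. Consequently,
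$$\mathbb E[\Psi_{j+1}(Y_{j+1})\mid\mathcal F_j]\ge\Psi_j(Y_j)+\varrho\mathbf 1_{G_j}-\big|\mathbb E[Y_{j+1}-Y_j\mid\mathcal F_j]\big|.$$
Finally, $\int_{-1}^1\phi_0\le2$, so $\Psi_0\ge-2$ on $[0,1]$, while $\Psi_J\le1$ there. Sum over $j$. ∎

### A.3 Proof of Theorem 2

For each $k$, we construct a null menu and a second menu whose optimal payoff is larger by $c\rho_k(T)$. We then embed both in the price interval.

**One moment.** Each menu has a single action, at price $1$. Demand is uniform on $\{0,4\}$ in the null menu and on $\{1,3\}$ in the other. For $C=2T$, the relaxed payoffs differ by the expected positive part of a $T$-step simple random walk. This is of order $\sqrt T$.

**Two moments.** Put $J=\lfloor(\log T)^{1/4}/2\rfloor$ and $Q=e^{J^3}$, so that $\Lambda^2\asymp\log J$. For $1\le j\le J$, let
$$t_j=Q^{4(J+1-j)}\le T,\qquad \mu_j=\frac12+\frac j{4J},\qquad \xi_j=\frac Q{\sqrt{t_j}},$$
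and let $\xi_0=\xi_1/Q^2$. Starting from $h_0=r_0=2$, define
$$h_j=h_{j-1}+\xi_j,\qquad r_j=r_{j-1}+\xi_j(1-\mu_j),\qquad p_j=r_j/h_j .$$
The prices decrease from $p_0=1$ and stay close to $1$. Moreover,
$$\Phi(m)=2m+\sum_{j\ge1}\xi_j(m-\mu_j)_++O(n^{-2}).$$

At $p_j$, the null menu has one law with mean $h_j$, variance $2$ and third central moment $0$. The skewed menu has two laws with that mean and variance, and with third central moments $\pm1$.

Such laws exist on $\{0,\dots,4\}$. At mean $2$, take the uniform law and its perturbations by $\pm(-\frac1{12},\frac16,0,-\frac16,\frac1{12})$. All these weights are positive, so nearby moments are also attainable.

Take $n$ divisible by $4J$, and solve (2) with (4) for both menus. Mark the solutions by $0$ and $\mathrm{sk}$. We claim that
$$W^{\rm sk}(T,\tfrac12)-W^0(T,\tfrac12)\gtrsim\log J.\tag{16}$$
Given (16), choose $C$ in cell $n/2$ of the skewed system at time $T$. It is positive by Lemma 1(b), and rounding it costs $O(1)$. Then (1) and (8) give the required gap. In Steps 1–3, $z$ is viewed as a function on the grid.

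*Step 1: a formula for the gap.* Here $\nu_a=1$, and $\kappa_a=\pm1/6$ in the skewed menu. Let $\beta$ be the quantity in (4) for an action maximizing $\ell_{a,i}$ in the skewed system. Choosing the better sign of the skew shows that $\Psi=W^{\rm sk}-W^0$ satisfies
$$\Psi'\ge z^0-z^{\rm sk}+\tfrac16|\beta|z^{\rm sk}-Kn^{-2},\qquad z^0-z^{\rm sk}=n^2z^0z^{\rm sk}\Delta\Psi .$$
Let $Y$ run backwards from $Y_T=1/2$, jumping to each neighbor at rate $n^2z^0z^{\rm sk}$. Dynkin's formula gives
$$\Psi(T,\tfrac12)\ge\tfrac16\,\mathbb E\int_0^T|\beta|z^{\rm sk}(t,Y_t)\,dt-1,\tag{17}$$
and, for each grid point $m$,
$$G_j(m):=\mathbb E(Y_{t_{j+1}}-m)_+-\mathbb E(Y_{t_j}-m)_+=n\int_{t_{j+1}}^{t_j}z^0z^{\rm sk}(t,m)\,\mathbb P(Y_t=m)\,dt.\tag{18}$$

*Step 2: the profile near $\mu_j$.* In either system, let $\tilde f$ be the chord of $\Phi$ over $[0,\mu_j]$, minus $g$. It is concave in $m$, and $0\le\tilde f-f\lesssim\xi_{j-1}$. The equation for $g'$ in Lemma 1 gives
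$$\tilde f'\ge Kn^2\tilde f^2\Delta\tilde f-\frac{\tilde f}{4(t+1)} .$$
Let $u_j(m)=m(\mu_j-m)_+$ and $\phi=u_j\sqrt{\log(1/u_j)}$. Differentiation gives $|\phi''|\lesssim1/\phi$ on $(0,\mu_j)$. Averaging against the tent kernel gives $n^2|\Delta\phi|\lesssim1/\phi$ at interior grid points.

For small $c$, the function $c\phi/\sqrt{t+1}$ is therefore a strict subsolution that starts below $\tilde f$. Considering a first interior contact shows that
$$\tilde f(t,m)\gtrsim\phi(m)/\sqrt t\qquad(t\ge1).\tag{19}$$

Now let $j<J$, $t\in[t_{j+1}/2,t_j]$ and $v=\mu_j-m\in[J^{-1},J^{-1/4}]$. Apply Lemma 4 at the kink $\mu_{j+1}$, and note that $\xi_{j-1}\le1/(Q\sqrt t)$. Together with (19), this gives
$$\tilde f\asymp v\Lambda/\sqrt t .$$
For $v\in[J^{-2/3},J^{-1/3}]$, compare $v$ with a large constant multiple of it. By concavity, the slope of $\tilde f$ in $v$ is at least $c\Lambda/\sqrt t$.

This slope equals $b-h_a+O(\xi_{j-1})$, where $a$ is the action used in Step 1. The truncation level in (4) is much larger than $\Lambda/\sqrt t$. Therefore
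$$\frac{|\beta|}{z^0}\gtrsim\frac1v\qquad\text{for }t\in[t_{j+1},t_j],\ \ v\in[J^{-2/3},J^{-1/3}].\tag{20}$$

*Step 3: the chain spends time there.* Lemma 1 shows that $W^0/t=\Phi+O(t^{-1/2})$. Along the chain, $W^0(t,Y_t)/t$ has drift $(z^{\rm sk}-g^0+W^0/t)/t=O(t^{-3/2})$. Since $\mathbb EY_t=1/2$, we get $\mathbb E[\Phi(Y_t)-2Y_t]\lesssim t^{-1/2}$. In particular,
$$\mathbb E(Y_{t_j}-\mu_j)_+\lesssim1/Q .$$

For $t\in[t_{j+1},Qt_{j+1}]$, (19) with index $j+1$ gives $z^0z^{\rm sk}\ge(cu_{j+1}^2-K/Q)/t$. The second moment of $Y$ grows at rate $2\mathbb E[z^0z^{\rm sk}]$ and never exceeds $1$. As $\log Q=J^3$, some time $t_*$ in this range has $\mathbb Eu_{j+1}(Y_{t_*})\lesssim J^{-3/2}$.

For $m\le\mu_j$ and $y\in[0,1]$,
$$y\Big(1-\frac m{\mu_{j+1}}\Big)-Ku_{j+1}(y)\le(y-m)_+\le y\Big(1-\frac m{\mu_j}\Big)+(y-\mu_j)_+ .$$
Use the left inequality at $t_*$ and the right one at $t_j$. Since $\mathbb E(Y_t-m)_+$ increases as $t$ decreases, for $m\in[1/4,\mu_j]$ we obtain
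$$G_j(m)\ge\frac m2\Big(\frac1{\mu_j}-\frac1{\mu_{j+1}}\Big)-KJ^{-3/2}\gtrsim\frac1J .$$
By (18) and (20), each of the $J-1$ time intervals contributes at least
$$\frac cJ\int_{J^{-2/3}}^{J^{-1/3}}\frac{dv}v\gtrsim\frac{\log J}J$$
to (17). This proves (16).

**Embedding the menus.** In the null instance, give each price $p$ the law of the smallest null-menu price that is at least $p$. The mean curve is nonincreasing. The added actions are dominated, so the optimal payoff is that of the null menu.

For each action of the second menu, draw a price uniformly from the interval of length $T^{-2}$ just below its price. Replace the law at the drawn price by the law of that action. This preserves the first $k$ moment functions. The optimal payoff is now at least that of the second menu, minus $O(1)$. This proves part 1.

Until a policy posts a drawn price, its history is distributed as under the null instance and is independent of the draws. So it almost surely never posts one in $NT$ periods. Averaged over the draws, its revenue per season is at most the null optimum. This proves part 2. ∎

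### A.4 Proof of Theorem 3

Failure of the confidence bands contributes $O(1)$. Consider a season that starts with valid bands. Its menu contains all true actions, so the upper bounds of Appendix A.2 for that menu apply to $V^*$.

Put $\bar\gamma=\gamma_{NT}+\log NT$. In each period, the first $k$ moments of the chosen action differ from the true ones by at most
$$\epsilon_t=K\min\{1,\sqrt{\bar\gamma}\,\sigma(p_t)\}.$$
Identity (10) then holds with an additional error $O(\epsilon_t)$. To see this, build $\Xi$ from the true law and shift it by the difference of the means. It remains bounded, and for $k=3$ its mean is $\kappa_a+O(\epsilon_t)$. These are the only properties of $\Xi$ that were used.

The drift in Lemma 7 changes by $O(\epsilon_t)$, and the true law still satisfies the deviation bound. Hence the guarantees of Appendix A.2 hold with an additional loss $O(\mathbb E\sum_t\epsilon_t)$. For $k=1$, this is immediate from the payoff formula.

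Once inventory falls below $D$, continue the season in the analysis with imaginary demands drawn from the menu laws. This continuation has $\epsilon_t=0$ and a relaxed payoff of at most $D$. So only uncensored periods enter the sum.

Let $X_l$ be the sum of $\sigma^2(p_t)$ over the uncensored periods of season $l$. A positive semidefinite matrix $G$ satisfies $\det(I+G)\ge1+\operatorname{tr}G$. The chain rule for information gain therefore gives $\sum_l\min(1,X_l)\lesssim\gamma_{NT}$. In season $l$,
$$\sum_t\epsilon_t\lesssim T\,\mathbf 1\{X_l>1\}+\sqrt{\bar\gamma\,T\min(1,X_l)} .$$
Summing over seasons and applying the Cauchy–Schwarz inequality bounds the total by $O\big((T+\sqrt{NT})\bar\gamma\big)$. Adding $O(\rho_k(T))$ per season completes the proof. ∎
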